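# Sensor-Decoupled Invariant Observers: From Local to Almost Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bias-free inertial navigation with constant model parameters and several body-frame vector sensors, which are ranked by reliability and jointly make the state observable. An invariant observer is *decoupled* if, for every $i$, its estimate of what the first $i$ sensors determine is independent of the other sensors. We prove that decoupled observers with a Hurwitz linearization exist, and that each of them can be made almost globally asymptotically stable without changing it near zero error. The resulting observer is smooth and decoupled, has autonomous error dynamics, and uses no auxiliary state. The result extends to semidirect products of a compact group and a vector space under a connectedness condition. This condition is automatic for vector measurements on $SO(n)$, and it is necessary and sufficient when the reference frame does not rotate.

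## I. Introduction

Three things are asked of a navigation observer. It should converge from almost every initial estimate. Its behavior for small errors should be left to the designer, who may want prescribed poles or a Kalman gain. Finally, a faulty sensor should not corrupt quantities that more reliable sensors already determine.

Hua, Martin and Hamel [1] reconciled these demands for attitude estimation aided by body-frame velocity. Within the invariant observers of [2], they found two that are almost globally stable and whose roll and pitch estimates ignore the magnetometer. Their proof for the first needs a gain condition that excludes complex poles. In the second, a quadratic term, invisible in the linearization, removes that condition. This raises a general question: can every locally stable decoupled observer be made almost global by higher-order terms alone?

The general theory of invariant filters gives autonomous errors and local convergence [3], [4]. Gradient observers [5] concern systems whose uncorrected error is constant, which fails as soon as gravity couples attitude and velocity. Stronger results for the problem of [1] enlarge the state space [6], [7], and the minimal-order design in [7] is again analyzed under a gain condition. The general global constructions use auxiliary states [8] or an embedding into a larger linear system [9]. Local and global observers can also be united by switching [10]. To our knowledge, none of these works answers the question.

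We answer it affirmatively for the time-invariant, bias-free two-frames systems with body-frame outputs defined in Section II-B, with any number of ranked sensors. For vector measurements on $SO(n)$, observability is the only hypothesis. For other compact groups and outputs, certain stabilizers must be connected (Theorem 1). Connectedness is a real obstruction, and for a non-rotating frame it is the only one (Theorem 2). The construction involves small parameters, which we do not estimate.

Several ingredients have antecedents. The change of origin in Lemma 3 generalizes a variable used in the proof of [1, Prop. 1], and related shifts appear in [7], [8], [11]. The recursion in Proposition 1 is a smooth, equivariant relative of step-by-step sliding and deadbeat observers [12], [13]. It removes local extrema by means of the Laplacian, as in path planning [14]. Proposition 2 adapts to output injection the interpolation of Lyapunov functions used for state feedback in [15], [16].

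## II. Preliminary Material

### A. Notation

- $K$ is a compact connected matrix Lie group acting orthogonally on Euclidean spaces $V,Y^1,\dots,Y^r$. Lie algebras are written in Gothic letters. The same symbol denotes an element of $K$ or $\mathfrak k$ and its action.
- $Y^{\le i}=Y^1\times\dots\times Y^i$ and $Y=Y^{\le r}$. Components of vectors carry the same superscripts.
- $G=K\ltimes V$ has product $(R,v)(R',v')=(RR',v+Rv')$ and identity $e$. Its Lie algebra $\mathfrak g=\mathfrak k\oplus V$ carries a $K$-invariant inner product, and $\mathrm{pr}$ denotes an orthogonal projection.
- A map is *equivariant* under a group if it commutes with its action (the adjoint action on Lie algebras). The infinitesimal action of $\xi$ at a point $x$ is $\xi\cdot x$.
- A *sink* is an equilibrium with Hurwitz linearization. A *null* set has Lebesgue measure zero in charts.

### B. System Equations and Measurements

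The state $X=(R,v)\in G$ and the measurements satisfy
$$
\dot R=\Omega R+R\omega,\qquad \dot v=(\Omega+A)v+w+Ra,\qquad y^i=R^{-1}(d^i-C^iv). \tag{1}
$$
The inputs $\omega(t)\in\mathfrak k$ and $a(t)\in V$ are known and continuous. The vectors $\Omega\in\mathfrak k$, $w\in V$, $d^i\in Y^i$ are constant. So are the linear maps $A:V\to V$ and $C^i:V\to Y^i$, which are $K$-equivariant. Sensors are listed by decreasing reliability.

In navigation, $K=SO(3)$, $v$ stacks velocities and positions, $w$ contains gravity, and $\Omega$ accounts for the rotation of the reference frame. Body-frame velocities, magnetic fields and landmark positions are outputs of the form (1).

Let $G$ act on $Y^i$ by $(R,v)\cdot z=Rz+C^iv$, and set
$$
f(R,v)=\big(\Omega R-R\Omega,\ (\Omega+A)v+w-Rw\big).
$$
With $u=(\omega+\Omega,a+w)$, system (1) reads $\dot X=f(X)+Xu$, $y=X^{-1}\cdot d$. One has $f(XX')=f(X)X'+Xf(X')$, so the flow $\alpha_t$ of $f$ consists of automorphisms. Define the closed subgroups
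$$
N_i=\{E\in G:\ \alpha_t(E)\cdot d^{\le i}=d^{\le i}\ \text{ for all }t\},\qquad N_0=G .
$$
Two trajectories with the same input give the same $y^{\le i}$ exactly when they lie in the same coset $N_iX$. This coset is therefore what the first $i$ sensors determine. **We assume throughout that (1) is observable, that is, $N_r=\{e\}$.**

### C. Tools from Dynamical Systems

A compact invariant set is *chain transitive* if, for all $\varepsilon,T>0$, any two of its points are joined by finitely many trajectory arcs in the set, with durations in $[T,2T]$ and jumps smaller than $\varepsilon$. We use five standard facts.

**F1** [17]. The limit set of a bounded solution is chain transitive. A chain transitive set is connected. If it meets the basin of a sink, it equals that sink. For the gradient of a function with finitely many critical values, it consists of critical points.

**F2.** Let $\Lambda_n$ be chain transitive sets of arbitrary flows. Let $\pi_n$ map $\Lambda_n$ continuously into a fixed compact set, sending trajectories to solutions of $\dot x=Z(x)+o(1)$, uniformly as $n\to\infty$. Then every Hausdorff limit of $\pi_n(\Lambda_n)$ is chain transitive for $Z$. (Project chains with small enough jumps, and apply Gronwall's inequality on $[-2T,2T]$.)

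**F3** [18]. Consider a smooth system $\epsilon\dot\eta=-\eta+\psi(x)+\epsilon g_1(\eta,x,\epsilon)$, $\dot x=g_2(\eta,x,\epsilon)$, with $x$ in a closed manifold. For small $\epsilon>0$ it has an invariant $C^2$ graph $\eta=\psi_\epsilon(x)$, and $\psi_\epsilon\to\psi$ in $C^1$. The linearized flow normal to this graph contracts exponentially. The graph contains every compact invariant set lying in a fixed neighborhood of the graph of $\psi$.

**F4** [19]. On a closed manifold with a compact Lie group action, every smooth invariant function is a $C^2$ limit of smooth invariant functions that have finitely many critical orbits, each with nondegenerate normal Hessian.

**F5** [20], [21]. Hyperbolicity (exponential dichotomy) of a linear flow over a compact invariant set persists, with a nearby splitting, for nearby flows and invariant sets. A block triangular linear flow over such a set is hyperbolic if its diagonal blocks are.

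Call a compact invariant set $\Sigma$ of a flow $\Phi^t$ a *saddle set* if, for some $\rho>0$:

- $e^{-\rho t}D\Phi^t$ is hyperbolic over $\Sigma$, with stable bundle $T^-$ and nowhere zero unstable bundle $T^+$;
- every limit direction of chords of $\Sigma$ shrinking to a point $x$ lies in $T_x^-$.

A similar chord condition is used in [22].

**Lemma 1.** *Let $\Sigma$ be a saddle set of a $C^1$ vector field.*

1. *The set of points whose solutions converge to $\Sigma$ is null.*
2. *There is a neighborhood $U$ of $\Sigma$ such that, for every $C^1$-close field, every compact invariant subset of $U$ is a saddle set.*
3. *Suppose that the phase space is an invariant submanifold of a larger system, whose normal linearized flow over $\Sigma$ contracts exponentially. Then $\Sigma$ is a saddle set of the larger system.*

*Proof.* Extend $T^\pm$ continuously near $\Sigma$. For distinct nearby points, write $\exp_x^{-1}x'=\xi^-+\xi^+$. Call the pair *steep*, of size $|\xi^+|$, if $|\xi^+|\ge|\xi^-|$.

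Choose $T$ such that $D\Phi^T$ multiplies lengths by at least $4e^{\rho T}$ on $T^+$ and by at most $e^{\rho T}/4$ on $T^-$. There are then $\ell>0$ and $b>2$ with the following property. Near $\Sigma$, and for all $C^1$-close fields, the time-$T$ map sends steep pairs of size at most $\ell$ to steep pairs, and multiplies their size by a factor in $[2,b]$.

By the chord condition, we may decrease $\ell$ so that $\Sigma$ contains no steep pair of size at most $b\ell$. By compactness, a small compact neighborhood $U$ of $\Sigma$ contains no steep pair of size in $[\ell,b\ell]$. Iterating the time-$T$ map shows that two points whose forward orbits stay in $U$ never form a steep pair of size at most $\ell$.

The set of points whose forward orbits stay in $U$ thus misses a truncated open cone at each of its points. It has no density point, so it is null. Taking its preimages under $\Phi^n$, $n\in\mathbb N$, proves 1.

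For 2, hyperbolicity follows from F5 after shrinking $U$. The set of limit chord directions is invariant under the linearized flow, and by the above its elements satisfy $|\xi^+|\le|\xi^-|$. Any vector outside the new stable bundle eventually violates this inequality. The chord condition follows.

For 3, the enlarged linear flow is block triangular, so F5 applies. Its stable bundle contains $T^-$, and its unstable bundle is $T^+$. ∎

Consider a manifold with a base point $x_0$ and an output map. We call a vector field *regular* if:

- $x_0$ is a sink;
- every chain transitive set other than $\{x_0\}$ lies in one of finitely many saddle sets;
- on these saddle sets, the output never takes its value at $x_0$.

By F2 and Lemma 1, regularity on a closed manifold persists under $C^1$-small perturbations that vanish at $x_0$, with saddle sets close to the original ones.

## III. Observer Design

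### A. Invariant Observer Design

An *innovation* is a smooth map $\sigma=(\sigma_K,\sigma_V):Y\to\mathfrak g$ with $\sigma(d)=0$. The associated observer is
$$
\dot{\hat X}=f(\hat X)+\hat Xu+\sigma(z)\hat X,\qquad z=\hat X\cdot y. \tag{2}
$$
Its error is $E=\hat XX^{-1}=(\bar R,\bar v)$. The objectives of [1] take the following general form.

**O.1)** $E=e$ is a sink and attracts almost every initial error.

**O.2)** For each $i$, the coset $N_i\hat X$ obeys a differential equation on $N_i\backslash G$ that involves only $u$ and $y^{\le i}$. This must hold for all $y\in Y$, whether or not they are consistent with (1).

An innovation satisfying O.2 is called *decoupled*.

**Lemma 2.** *With exact measurements, the error satisfies*
$$
\dot E=f(E)+\sigma(z)E,\qquad z=E\cdot d. \tag{3}
$$
*The innovation is decoupled if and only if, for each $i$, the class of $\sigma(z)$ modulo $\mathfrak n_i$ depends only on $z^{\le i}$ and is $N_i$-equivariant.*

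*Proof.* Differentiating $\hat X=EX$ gives (3). The fields $f(\hat X)$ and $\hat Xu$ descend to $N_i\backslash G$, the first because $\alpha_t(N_i)=N_i$. For $n\in N_i$, the tangent vectors $\xi\hat X$ and $\xi'n\hat X$ have the same projection exactly when $\xi'\equiv\mathrm{Ad}_n\xi$ modulo $\mathfrak n_i$. This gives the criterion. ∎

### B. Reduction to One Sensor at a Time

Let $V_i=\{v:\ C^jA^kv=0\text{ for all }j\le i,\ k\ge0\}$, with $V_0=V$. These subspaces are invariant under $K$ and $A$. Since $C^je^{t(\Omega+A)}=e^{t\Omega}C^je^{tA}$, one has $N_i\cap V=V_i$, and hence $V_r=0$.

The pair $(A,C^i)$ is observable on $V_{i-1}/V_i$. Choose a $K$-equivariant linear map $L_i:Y^i\to V_{i-1}$ such that $A-L_iC^i$ is Hurwitz on this quotient. For instance, the Riccati gain with identity weights is equivariant by uniqueness. Then
$$
F=A-\sum_iL_iC^i
$$
preserves every $V_i$, is Hurwitz, and commutes with $K$.

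**Lemma 3.** *After conjugation by a translation, which preserves the form of (1)–(2) and the objectives, the error equation is*
$$
\dot{\bar R}=\Omega\bar R-\bar R\Omega+\sigma_K\bar R,\qquad
\dot{\bar v}=(\Omega+\sigma_K+F)\bar v+\sigma_V+\sum_jL_j(z^j-d^j). \tag{4}
$$
*In these coordinates $N_i=K_i\ltimes V_i$, where $K_i$ is the stabilizer in $K$ of all the vectors $\Omega^kd^j$ with $j\le i$ and $k\ge0$.*

*Proof.* The automorphism $(R,v)\mapsto(R,v+Rq-q)$, together with the shift $z^j\mapsto z^j-C^jq$, replaces $w$ by $w+(\Omega+A)q$ and $d^j$ by $d^j-C^jq$. The matrix $\Omega+F$ is Hurwitz, since $\Omega$ is skew and commutes with $F$. Take
$$
q=-(\Omega+F)^{-1}\Big(w+\sum_jL_jd^j\Big).
$$
The new data satisfy $w=-\sum_jL_jd^j$. Substituting this into (3) gives (4).

Now let $\sigma=0$, so that $\bar R(t)=e^{t\Omega}\bar R(0)e^{-t\Omega}$. If $E(0)\in N_i$, then $\dot{\bar v}=(\Omega+F)\bar v$ modulo $V_i$. Hence, for $j\le i$, the function $(I-\bar R(t))d^j=C^j\bar v(t)$ tends to zero. Being almost periodic, it vanishes identically. This gives $\bar R(0)\in K_i$. It also gives $\dot{\bar v}=(\Omega+A)\bar v$ modulo $V_i$ with $C^j\bar v\equiv0$, so $\bar v(0)\in V_i$.

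Conversely, if $\bar R(0)\in K_i$, then $z^j-d^j=C^j\bar v$ for $j\le i$, and $\dot{\bar v}=(\Omega+A)\bar v$ modulo $V_i$. If also $\bar v(0)\in V_i$, it follows that $z^{\le i}\equiv d^{\le i}$. ∎

We use these coordinates from now on. Define
$$
K_{i,k}=\{R\in K_{i-1}:\ R\,\Omega^jd^i=\Omega^jd^i\ \text{ for }0\le j<k\}.
$$
As $k$ increases, these groups decrease from $K_{i-1}$ to $K_i$ in finitely many steps.

**Condition (C).** For some choice of the gains $L_i$, all the groups $K_{i,k}$ are connected.

Condition (C) holds in two important cases.

- **(a)** $K=SO(n)$ and each $Y^i$ is a sum of copies of $\mathbb R^n$. Indeed, the stabilizer of a set of vectors is the special orthogonal group of their orthogonal complement. The same argument applies to $SU(n)$ acting on $\mathbb C^n$.
- **(b)** $\Omega=0$ and all $N_i$ are connected. Indeed, $K_{i,k}=K_i$ for $k\ge1$.

Assume (C). Let $\nu_i=\mathrm{pr}_{\mathfrak k_i}\Omega$ and $\Omega_i=\Omega-\nu_i$. Since $e^{t\Omega}$ normalizes $K_i$, one has $[\Omega_i,\mathfrak k_i]\subset\mathfrak k_i\cap\mathfrak k_i^\perp=0$. So $\Omega_i$ commutes with $K_i$, and
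$$
c_i(R)=\Omega_i-R\Omega_iR^{-1}
$$
defines a $K_i$-equivariant function on $K/K_i$.

Call a map $\sigma_i:Y^{\le i}\to\mathfrak n_{i-1}$ *admissible* if it is smooth, $K_i$-equivariant, and zero at $d^{\le i}$. Given admissible maps, write $(\varsigma_K,\varsigma_V)=\sigma_1+\dots+\sigma_i$. On $G/N_i=(K/K_i)\times(V/V_i)$, consider the system
$$
\begin{aligned}
\tfrac{d}{dt}(\bar RK_i)&=(c_i(\bar R)+\varsigma_K)\cdot\bar RK_i,\\
\dot{\bar v}&=(\Omega_i+\varsigma_K+F)\bar v+\varsigma_V+\sum_{j\le i}L_j(z^j-d^j).
\end{aligned}\tag{$S_i$}
$$
The submanifold $\mathcal X_i=N_{i-1}/N_i$ is invariant, and $\sigma_1,\dots,\sigma_{i-1}$ vanish on it. We call the restriction of $(S_i)$ to $\mathcal X_i$, with output $z^{\le i}$, the *$i$-th level system*. It involves only $\sigma_i$.

**Lemma 4.** *Assume (C).*

1. *An innovation is decoupled if and only if it is a sum $\sigma_1+\dots+\sigma_r$ of admissible maps.*
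2. *For such a sum, if the first $i$ measurements are exact, then $E(t)N_i=Q(t)x(t)$, where $Q(t)\in K_i$, $Q(0)=I$, and $x$ solves $(S_i)$. For $i<r$, the projection to $G/N_i$ of a solution of $(S_{i+1})$ has the same form.*
3. *The point $e$ is a sink of (3) if and only if the base point is a sink of every level system. In that case, it is also a sink of every $(S_i)$.*

*Proof.* 1) The subgroup $V_i$ acts trivially on $Y^{\le i}$ and on $\mathfrak g/\mathfrak n_i$. So $N_i$-equivariance in Lemma 2 amounts to $K_i$-equivariance, and sums of admissible maps are decoupled. Conversely, if $\sigma$ is decoupled, take for $\sigma_i$ its component in $\mathfrak p_i=\mathfrak n_{i-1}\cap\mathfrak n_i^\perp$.

2) System $(S_i)$ is $K_i$-equivariant. In both cases, the projected equation differs from it by a term $\xi(t)\cdot x$ with $\xi(t)\in\mathfrak k_i$. Take $\dot Q=\xi Q$.

3) The linearization of (3) preserves each $\mathfrak n_i$. On $\mathfrak g/\mathfrak n_i$ it induces $J_i+\mathrm{ad}\,\nu_i$, where $J_i$ is the linearization of $(S_i)$. The term $\mathrm{ad}\,\nu_i$ is skew and commutes with $J_i$. So it does not affect the Hurwitz property, either on $\mathfrak g/\mathfrak n_i$ or on the diagonal block $\mathfrak n_{i-1}/\mathfrak n_i$. ∎

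### C. Estimation on a Compact Group

The main difficulty lies in the rotational part. The output gives only partial information at each instant, the observer has no memory beyond its estimate, and the design must be equivariant.

**Proposition 1.** *Let $H_0\supset H_1\supset\cdots$ be compact connected Lie groups, equal to $N$ from some index on. Let $c:H_0\to\mathfrak h_0$ be smooth, and assume that*
$$
c(RR')=c(R)+\mathrm{Ad}_Rc(R'),\qquad c|_N=0,\qquad
H_{k+1}=\{R\in H_k:\ c(R)\in\mathfrak h_k\}\quad(k\ge1).
$$
*Then, for every $k\ge0$, there is a smooth $N$-equivariant map $\tau_k:H_k/H_{k+1}\to\mathfrak h_0$, zero at the base point, such that $c+\tau_k$ takes values in $\mathfrak h_k$ on $H_k$, and the field*
$$
Z_k(x)=(c+\tau_k)\cdot x
$$
*on $H_k/N$ is regular for the output map $H_k/N\to H_k/H_{k+1}$.*

*Proof.* We use descending induction on $k$. If $H_k=N$, take $\tau_k=0$. Otherwise $M=H_k/H_{k+1}$ has positive dimension, since the chain is constant once two consecutive terms agree.

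Fix an Ad-invariant inner product on $\mathfrak h_0$, and give $M$ the induced metric. Let $\mathfrak m=\mathfrak h_k\cap\mathfrak h_{k+1}^\perp$. The map $\chi\mapsto e^\chi H_{k+1}$, $\chi\in\mathfrak m$, gives $N$-equivariant normal coordinates at the base point $o$.

*Step 1: a field on $M$.* Since $M$ is closed and connected, it has a Green function $\varphi$ of zero mean, with $\Delta\varphi=1/\mathrm{vol}(M)-\delta_o$. It is $N$-invariant by uniqueness. Its radial derivative near $o$ is asymptotic to a negative multiple of $|\chi|^{1-\dim M}$.

Fix a small $r_0$, smooth $\varphi$ invariantly inside $|\chi|<r_0$, and apply F4. We obtain an invariant function $\tilde\varphi$ with finitely many nondegenerate critical orbits. Its radial derivative is negative for $r_0\le|\chi|\le2r_0$, and $\Delta\tilde\varphi>0$ outside $|\chi|<r_0$.

Let $\Xi$ equal $-\chi$ for $|\chi|\le r_0$, equal $\nabla\tilde\varphi$ outside $|\chi|<2r_0$, and be a smooth radial convex combination in between. The ball $|\chi|\le2r_0$ lies in the basin of the sink $o$. By F1, every other chain transitive set of $\Xi$ lies in a critical orbit outside this ball. On such an orbit the Hessian has positive trace, and hence a positive eigenvalue.

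For $p\in M$, let $\lambda(p)$ be the element of least norm in $\mathfrak h_k$ with $\lambda(p)\cdot p=\Xi(p)$. The map $\lambda$ is smooth and equivariant, and equals $-\chi$ for $|\chi|\le r_0$.

*Step 2: definition of $\tau_k$.* We have $c(H_{k+1})\subset\mathfrak h_k$. Hence $\bar c=\mathrm{pr}_{\mathfrak h_k}c$ satisfies
$$
\bar c(Rh)=\bar c(R)+\mathrm{Ad}_Rc(h)\qquad(R\in H_k,\ h\in H_{k+1}), \tag{5}
$$
and $c-\bar c$ is a function on $M$.

For $h\in H_{k+1}$, put $\psi(h)=\mathrm{pr}_{\mathfrak m}c(h)$. The maps $\xi\mapsto\psi(h)+\mathrm{Ad}_h\xi$ define an action of $H_{k+1}$ on $\mathfrak m$, in which the stabilizer of $0$ is $H_{k+2}$. So $\psi$ embeds $H_{k+1}/H_{k+2}$ in $\mathfrak m$.

Extend $\mathrm{pr}_{\mathfrak h_{k+1}}\tau_{k+1}\circ\psi^{-1}$ to $\mathfrak m$ and average over $N$. This gives a smooth, compactly supported, equivariant map $\vartheta:\mathfrak m\to\mathfrak h_{k+1}$ with $\vartheta(0)=0$ and
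$$
c+\tau_{k+1}=c-\psi+\vartheta(\psi)\quad\text{on }H_{k+1}. \tag{6}
$$
Let $\beta$ be a radial cutoff, supported in $|\chi|<r_0$ and equal to $1$ near $o$. Define
$$
\tau_k=\bar c-c+\frac{\lambda}{\epsilon}+\beta(\chi)\Big[\mathrm{Ad}_{e^\chi}\,\vartheta(\chi/\epsilon)-\bar c(e^\chi)\Big].
$$
This map has all the required properties except possibly regularity, which we now prove for small $\epsilon>0$.

Solutions of $\epsilon Z_k$ project to solutions of $\dot p=\Xi(p)+O(\epsilon)$. By F2, every chain transitive set of $Z_k$ projects into an arbitrarily small neighborhood either of $o$ or of one of the critical orbits outside the ball.

*Step 3: sets near a critical orbit.* The preimage of the orbit in $H_k/N$ is a compact manifold of equilibria of $\lambda\cdot x$. The linearization vanishes on its tangent spaces, and induces the normal Hessian of $\tilde\varphi$ on the quotient. This manifold is thus a saddle set, for any $\rho$ below the positive eigenvalues.

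Near it, $\epsilon Z_k=(\lambda+\epsilon\bar c)\cdot x$ is $C^1$-close to $\lambda\cdot x$. By Lemma 1, the maximal invariant set in a small fixed compact neighborhood is empty or a saddle set. Its output is never $o$.

*Step 4: sets near $o$.* Where $\beta=1$, write $R=e^\chi h$ with $h\in H_{k+1}$, and put $\eta=\chi/\epsilon$. Define $\Theta$ by $e^{-\chi}\frac{d}{dt}e^\chi=\Theta(\chi)\dot\chi$. Then $\Theta(0)$ is the inclusion of $\mathfrak m$, and $\Theta(\chi)\chi=\chi$. By (5), the equation $\dot RR^{-1}=c+\tau_k$ becomes
$$
\Theta(\chi)(\dot\chi+\eta)+\dot hh^{-1}=c(h)+\vartheta(\eta).
$$
Projecting onto $\mathfrak m$ and $\mathfrak h_{k+1}$ gives
$$
\begin{aligned}
\epsilon\dot\eta&=-\eta+\psi(h)+\mu_1(\epsilon\eta,h),\\
\dot hh^{-1}&=c(h)-\psi(h)+\vartheta(\eta)+\mu_2(\epsilon\eta,h).
\end{aligned}\tag{7}
$$
Here $\mu_1(\chi,h)$ and $\mu_2(\chi,h)$ are smooth, independent of $\epsilon$, and zero at $\chi=0$. These equations descend to $hN\in H_{k+1}/N$.

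On a compact invariant set in this region, $\dot\chi=-\chi/\epsilon+O(1)$ for all real times. So $\eta=O(1)$. It follows that $\epsilon\frac{d}{dt}(\eta-\psi)=-(\eta-\psi)+O(\epsilon)$, so $\eta-\psi=O(\epsilon)$. By F3, the set lies in the invariant graph $\eta=\psi_\epsilon(h)$. In particular, this graph contains the base point, which is an equilibrium.

By (6) and (7), the field on the graph tends to $Z_{k+1}$ in $C^1$. It is therefore regular, with saddle sets close to those of $Z_{k+1}$. The normal contraction makes the base point a sink of $Z_k$ and, by Lemma 1, makes these sets saddle sets of $Z_k$.

Finally, by the induction hypothesis, $\psi$ does not vanish on the saddle sets of $Z_{k+1}$. Hence $\chi=\epsilon\psi_\epsilon\ne0$ on the new ones. Together with Step 3, this proves that $Z_k$ is regular. ∎

### D. Insertion of a Prescribed Tuning

Call $\sigma_i$ *tame* if $\sigma_i+(0,L_i(z^i-d^i))$ is bounded. If $\sigma_1,\dots,\sigma_i$ are tame, the second equation of $(S_i)$ reads
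$$
\dot{\bar v}=(\xi(t)+F)\bar v+O(1),\qquad \xi(t)\in\mathfrak k. \tag{8}
$$
The matrix $F$ has a $K$-invariant quadratic Lyapunov function, to whose derivative $\xi(t)$ does not contribute. So all solutions are bounded in forward time. Moreover, all compact invariant sets lie in a compact set that depends only on the bound in (8). The same holds for the level system whenever $\sigma_i$ is tame.

**Proposition 2.** *Assume (C) and fix $i$.*

1. *Some tame admissible map $\sigma_i^0$ makes the $i$-th level system regular.*
2. *Let $\sigma_i^1$ be any admissible map that makes the base point a sink of this system. Then some tame admissible map, equal to $\sigma_i^1$ near $d^{\le i}$, makes the system regular.*

*Proof.* 1) Take $H_k=K_{i,k}$, $N=K_i$ and $c=c_i$. The element $\nu_i$ annihilates every $\Omega^jd^l$ with $l\le i$. So whenever $R$ fixes such a vector,
$$
c_i(R)\,\Omega^jd^l=(I-R)\,\Omega^{j+1}d^l .
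$$
This shows that $c_i(K_{i-1})\subset\mathfrak k_{i-1}$ and that the groups $H_k$ satisfy the recursion of Proposition 1.

Regard the resulting $\tau_0$ as a map on the orbit $K_{i-1}d^i$. Extend it to a smooth, compactly supported, $K_i$-equivariant map $\tau:Y^i\to\mathfrak k_{i-1}$, and set
$$
\sigma_i^0=\big(\tau(z^i),\,-L_i(z^i-d^i)\big).
$$
The level system then has $\dot{\bar v}=(\Omega_i+\tau+F)\bar v$. So $\{\bar v=0\}$ is invariant, is normally contracting, and contains every compact invariant set. The field on it is $Z_0$. Regularity follows from Lemma 1.

2) Drop the index $i$ from $\sigma_i^0$ and $\sigma_i^1$, and regard them as functions of $\zeta=z^{\le i}-d^{\le i}$. Use the chart $x\mapsto e^xN_i$, $x\in\mathfrak p_i$, in which $K_i$ acts orthogonally. The level system has the form
$$
\dot x=f_0(x)+B(x)\sigma(\zeta(x)),\qquad f_0(0)=0,\quad B(0)=\mathrm{pr}_{\mathfrak p_i},\quad \zeta(x)=O(|x|).
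$$
For $j=0,1$, let $J^j$ be its linearization with innovation $\sigma^j$, and let $P_j>0$ solve $P_jJ^j+(J^j)^TP_j=-I$. By uniqueness, $P_j$ commutes with $K_i$. Extend $P_j$ by the identity on $\mathfrak n_i$. For $s\in[0,1]$, put
$$
P_s=(1-s)P_0+sP_1,\qquad \sigma^s=P_s^{-1}\big((1-s)P_0\sigma^0+sP_1\sigma^1\big).
$$
The field $Z^s$ associated with $\sigma^s$ has a linearization $J^s$ satisfying $P_sJ^s=(1-s)P_0J^0+sP_1J^1$. Hence, uniformly in $s$,
$$
2x^TP_sZ^s(x)=-|x|^2+O(|x|^3),\qquad |\partial_s\sigma^s(\zeta)|=O(|\zeta|). \tag{9}
$$

Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\kappa,\delta>0$, define
$$
s(\varrho)=\theta\big(\kappa\log(\varrho/\delta)\big),\qquad
\sigma^*(\zeta)=\sigma^{s(|\zeta|)}(\zeta),\qquad W(x)=x^TP_{s(|x|)}x ,
$$
with $s(0)=1$. The map $\sigma^*$ is admissible and equals $\sigma^1$ near $0$. It differs from $\sigma^0$ only for $|\zeta|\le\delta$, and there by $O(\delta)$. In particular, it is tame.

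The innovation is scheduled by $|\zeta|$, whereas $W$ is scheduled by $|x|$. By (9), this mismatch contributes to $\dot W$ at most a constant times
$$
\kappa\,|x|\,|\zeta|\,\big|\log(|\zeta|/|x|)\big|=O(\kappa|x|^2),
$$
because $t|\log t|$ is bounded on bounded intervals. Differentiating $s(|x|)$ contributes another $O(\kappa|x|^2)$. Therefore
$$
\dot W\le-\big(1-O(|x|)-O(\kappa)\big)|x|^2,
$$
with constants independent of $\delta$. Fix $\kappa$ and a ball $U_0$, both independent of $\delta$, such that $\dot W\le-|x|^2/2$ on $U_0$. The only compact invariant set in $U_0$ is then $\{0\}$.

Around the saddle sets of the design $\sigma^0$, choose compact neighborhoods $U_j$ as in Lemma 1, on which $\zeta\neq0$. For small $\delta$, the field is unchanged near each $U_j$. By (8) and F2, for small $\delta$ every chain transitive set lies in $U_0$ or in some $U_j$. The maximal invariant set in $U_j$ is a saddle set, so the new system is regular. ∎

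### E. Stability Analysis of the Complete Observer

**Theorem 1.** *Assume that system (1) is observable and satisfies (C), as it does in cases (a) and (b).*

1. *There is a decoupled innovation for which $e$ is a sink of (3).*
2. *For every such innovation $\sigma^{\rm loc}$, there is an innovation $\sigma$ that equals $\sigma^{\rm loc}$ near $d$ and satisfies O.1 and O.2.*
3. *For this $\sigma$, every $i$ and almost every $E(0)$, one has $E(t)N_i\to N_i$ in $G/N_i$, whatever continuous signals replace $y^{i+1},\dots,y^r$.*

*Proof.* By Lemma 4 and Proposition 2, the sum $\sum_i\sigma_i^0$ proves 1.

Given $\sigma^{\rm loc}$, decompose it into admissible maps $\sigma_i^1$. By Lemma 4, each of them satisfies the hypothesis of Proposition 2. Let $\sigma_i$ be the resulting maps, and put $\sigma=\sum_i\sigma_i$. This innovation is decoupled and equals $\sigma^{\rm loc}$ near $d$, so $e$ is a sink.

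We show by induction that the base point attracts almost every solution of $(S_i)$. This is trivial for $i=0$, where the space is a point. Assume it for $i-1$.

The projection $G/N_i\to G/N_{i-1}$ is a submersion, so preimages of null sets are null. The group $K_{i-1}$ is compact and fixes the base point of $G/N_{i-1}$. By Lemma 4, almost every solution of $(S_i)$ therefore has a projection converging to this base point.

Such a solution is bounded, by (8). Its limit set is thus a chain transitive set of the $i$-th level system. By regularity, the solution converges either to the base point or to one of finitely many saddle sets in $\mathcal X_i$.

Identify the normal spaces of $\mathcal X_i$ with $\mathfrak g/\mathfrak n_{i-1}$ through the projection. By Lemma 4, the normal linearized flow is $\mathrm{Ad}_{Q(t)}e^{tJ_{i-1}}$, with $Q(t)\in K_{i-1}$ and $J_{i-1}$ Hurwitz. The variation of $Q$ does not contribute, because $Q$ fixes the base point. By Lemma 1, the saddle sets in $\mathcal X_i$ are saddle sets of $(S_i)$, and they attract only a null set. This completes the induction.

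System $(S_r)$ is (3), so O.1 holds. For 3, the observer is forward complete for any continuous signals, since $\sigma_K$ is bounded and $\sigma_V$ has linear growth. The claim then follows from Lemma 4 and the convergence of $(S_i)$. ∎

**Theorem 2.** *If some innovation satisfies O.1 and O.2, then every $N_i$ is connected. In particular, an observable system (1) with $\Omega=0$ admits such an innovation if and only if every $N_i$ is connected.*

*Proof.* Take $u=0$ and $X\equiv e$, so that $E=\hat X$. By O.2, equation (3) descends to $N_i\backslash G$. The base point of this quotient is Lyapunov stable, because $e$ is stable and the projection is open.

Choose a ball $U$ around the base point over which $G$ is a product $N_i\times U$. Solutions starting over a smaller neighborhood $U'$ remain over $U$, so they remain in one connected component of $N_i\times U$. If $N_i$ had a component $N'$ not containing $e$, no solution from the open set $N'\times U'$ would converge to $e$. This contradicts O.1.

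The converse for $\Omega=0$ is case (b) of Theorem 1. ∎

**Remarks.**

1) Theorem 1 identifies all achievable tunings, because the linear part of an admissible map is admissible. Under (C), a gain $\mathcal L:Y\to\mathfrak g$ is the linearization of an innovation satisfying O.1 and O.2 *if and only if* $z\mapsto\mathcal L(z-d)$ meets the criterion of Lemma 2 and makes the linearized error Hurwitz. Almost global convergence imposes no further gain condition.

2) For $r=1$, O.2 is vacuous. Under (C), every innovation with a Hurwitz linearization then extends to an almost global one. This includes stabilizing steady-state gains of the invariant Kalman filter.

## IV. Examples

**Velocity and magnetometer.** In [1], $K=SO(3)$, $V=\mathbb R^3$, $\Omega=0$, $A=0$ and $w=ge_3$. The outputs are $y^1=R^Tv$ and $y^2=R^Tm$, with $m\times e_3\ne0$. The group $N_1$ consists of the rotations about the vertical, and $N_1X$ is identified with $(R^Te_3,R^Tv)$.

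For $L_1=-kI$, the shifted error of Lemma 3 is $\bar v-(g/k)(e_3-\bar Re_3)$. Up to a sign and a rotation, this is the variable $\delta$ of [1]. Remark 1 shows that a globally decoupled tuning must treat north and east alike, and that every Hurwitz tuning meeting Lemma 2 is achievable.

**One landmark and a magnetometer.** Add the position $p$, with $\dot p=v$, and replace the velocity sensor by $y^1=-R^Tp$. Again $N_1$ consists of the rotations about the vertical. In the original coordinates, and identifying $\mathfrak{so}(3)$ with $\mathbb R^3$, the innovation
$$
\sigma_p=k_1z^1,\qquad \sigma_v=k_2z^1,\qquad
\sigma_K=k_3\,z^1\times e_3+k_4\big(e_3^T(z^2\times m)\big)e_3
$$
is decoupled. Its linearized error has characteristic polynomial
$$
(s^3+k_1s^2+k_2s+gk_3)^2\,(s^2+k_1s+k_2)\,(s+k_4|m\times e_3|^2).
$$
The Hurwitz range is $k_1,\dots,k_4>0$ and $gk_3<k_1k_2$. Throughout this range, Theorem 1 gives an almost global observer on the nine-dimensional state group that has exactly this innovation for small errors. Its roll, pitch, and body-frame position and velocity do not depend on the magnetometer.

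**An obstruction to decoupling.** Let $K=SO(3)$, $V=0$ and $\Omega=0$. Let $y^1=R^Te_3e_3^TR$ measure an axis without its sign, and let $y^2$ measure two non-collinear vectors. Then $N_1\cong O(2)$ is disconnected, so no observer (2) is both decoupled and almost global. If the two sensors are treated as one, Theorem 1 does give an almost global observer. The obstruction is thus due to decoupling.

**A limit of the model class.** In (1), the vector state does not drive the rotation, and this restriction cannot simply be dropped. On $S^1\times\mathbb R$, the system $\dot\theta=v$, $\dot v=v$ with $\theta$ measured is observable, and its flow consists of automorphisms. Any observer (2) gives $\dot{\bar v}=\bar v+\sigma_V(\bar\theta)$, which diverges whenever $\bar v(0)>\max|\sigma_V|$.

## V. Conclusion

For observable systems (1) satisfying (C), and in particular for all those with vector measurements on $SO(3)$, every decoupled invariant observer with a Hurwitz linearization can be made almost globally stable. Its behavior for small errors, its order and its decoupling are all preserved. For a non-rotating frame, such observers exist exactly when the ambiguity groups $N_i$ are connected. Three matters are not settled here: explicit bounds on the parameters of the construction, inertial sensor biases, and whether connectedness of the $N_i$ alone suffices for general compact groups and outputs when $\Omega\ne0$.
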